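# Limit Functions of Convergent Deep Residual Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual networks (ResNets) can be trained at depths where it is natural to regard them as infinite. Huang and Zhang proved that a ReLU ResNet converges, as blocks are appended, if the norms of its blocks are summable. We ask which functions arise as such limits. We first derive a second-order chain rule for the limit. It shows that for blocks of bounded width, and in particular for convolutional ResNets, every differentiable limit is affine and every differentiable decision boundary with a margin is flat. We then determine exactly when this rigidity holds: the widths are bounded, or the blocks have at most two layers, or the norm is equivalent to the $\ell^1$ or the $\ell^\infty$ norm. In all other cases every smooth function is a limit. Finally, suppose that the $k$-th block has $q\ge2$ layers, width $O(k^b)$ and $\ell^p$ size $O(k^{-a})$ with $a>1$. We prove that rigidity holds if $a>1+(q-2)\,b\min(1/p,1-1/p)$, and that otherwise every smooth function is a limit.

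**Keywords:** deep residual networks, ReLU networks, infinite depth, limit functions, decision boundaries, Hadamard matrices

## 1 Introduction

Much of the progress of deep learning has come from architectures that remain trainable as layers are added. The ResNet of He, Zhang, Ren and Sun [4] is the standard example. Each of its blocks adds a correction to the current state and then applies the ReLU function. A very deep ResNet thus resembles a series, and one may ask when it converges and what its possible sums are.

Mathematical work on deep networks has mostly concerned approximation [7, 11, 15], where a new network is chosen for each accuracy. Continuous-depth limits [3, 12] also change all the blocks as the depth grows. The two works closest to ours keep the existing layers and append new ones. Xu and Zhang [13] proved that a ReLU network of fixed width converges if its layers are summable perturbations of the identity. Huang and Zhang [5] extended this to residual blocks with several layers. Their theorem allows any monotone norm and any widths inside the blocks, and they applied it to multi-channel convolutional ResNets. Neither work describes the limit functions.

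This paper asks whether a ResNet satisfying the condition of [5] can converge to a smooth nonlinear function, such as $t^2$. The nearest results that we know bound the second derivative. Huster, Chiang and Chadha [6] showed that $\ell^\infty$ operator norm constraints bound its total variation along lines. Neumayer, Goujon, Bohra and Unser [10] proved such a bound for all $\ell^p$ norms and one hidden layer. Recently Nakhleh and Nowak [9] showed that, in one variable, the closure of a path norm ball generates the same space at every depth. That space contains $t^2$, as do the flow-induced spaces of E, Ma and Wu [3]. These results therefore suggest no obstruction. Our results go beyond them in the following respects.

1. We show that for bounded widths the second derivative of a limit along any line is *purely atomic*. Hence a differentiable limit is affine. In one variable we identify the limits exactly.

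2. We prove the corresponding statement for classifiers. For instance, no limit covered by the convolutional theorem of [5] separates the inside of a sphere from the outside with a margin proportional to the distance.

3. We find all choices of norm, block depth and widths for which this rigidity holds. Whenever it fails, every $C^\infty$ function is a limit.

4. For $\ell^p$ norms we find the exact balance between the decay of the blocks and the growth of their widths at which the transition occurs, including the critical case.

Section 2 fixes the notation. Section 3 proves the chain rule and the rigidity theorem. Section 4 treats general norms, and Section 5 finds the critical growth of the widths. Section 6 applies the results to convolutional ResNets, and Section 7 gives examples.

## 2 Deep Residual Networks and Their Limits

Let $\sigma(t)=\max(t,0)$, applied coordinatewise. We fix a norm $\|\cdot\|$ on the finitely supported real sequences, and hence on every $\mathbb R^m$. As in [5, 14], it is *monotone*: $\|y\|\le\|z\|$ whenever $|y_j|\le|z_j|$ for all $j$. We assume that the unit coordinate vectors $e_j$ have norm one. This loses nothing, since positive diagonal scalings commute with $\sigma$. Then
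$$\|z\|_\infty\le\|z\|\le\|z\|_1 .$$
The dual norm $\|\cdot\|_*$ has the same properties. Matrices carry the induced norm, and $|\mathbf W|$ denotes the entrywise modulus of $\mathbf W$.

**Definition 2.1 (Branch).** A branch of depth $q$ is a network
$$F=A_q\circ\sigma\circ A_{q-1}\circ\cdots\circ\sigma\circ A_1,\qquad A_mz=\mathbf W_mz+\mathbf b_m .$$
Its *width* is the largest dimension of its $q-1$ hidden layers, or zero if $q=1$. Its *size* is
$$s(F):=\prod_{m=1}^q\|\mathbf W_m\|+\sum_{m=1}^q\Big(\prod_{m'=m+1}^q\|\mathbf W_{m'}\|\Big)\|\mathbf b_m\|. \tag{2.1}$$

We have $\|F(z)\|\le s(F)\max(1,\|z\|)$. Multiplying $F$ by a scalar multiplies its size by the modulus of that scalar. An affine substitution $z=\mathbf Wy+\mathbf b$ multiplies the size by at most $\max(1,\|\mathbf W\|+\|\mathbf b\|)$.

**Definition 2.2 (Summable ResNet).** A ResNet with input $x\in\mathbb R^d$ and branches $F_k:\mathbb R^D\to\mathbb R^D$ is given by
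$$x^{(0)}=\sigma(\mathbf W_sx+\mathbf b_s),\qquad x^{(k)}=\sigma\big(x^{(k-1)}+F_k(x^{(k-1)})\big),\qquad f_n(x)=w_o\cdot x^{(n)}+b_o .$$
It is *summable* if
$$\sum_{k=1}^\infty s(F_k)<\infty. \tag{2.2}$$

For branches of bounded depth, (2.2) is the pair of conditions in [5, Theorem 5.3]. Vector outputs can be treated one coordinate at a time. The state dimension $D$ is fixed within a network, but the widths of its branches may vary.

Since $x^{(k-1)}\ge0$,
$$\|x^{(k)}-x^{(k-1)}\|\le\|F_k(x^{(k-1)})\|\le s(F_k)\big(1+\|x^{(k-1)}\|\big).$$
Under (2.2) the states are therefore locally bounded, uniformly in $k$, and $\sum_k\|F_k(x^{(k-1)})\|$ converges locally uniformly. Thus $f=\lim f_n$ exists on all of $\mathbb R^d$. We call $f$, and also its restriction to $[0,1]^d$, the *limit* of the ResNet.

All our constructions use the following observation.

**Lemma 2.3.** *Let $L$ be affine and let $F_k:\mathbb R^d\to\mathbb R$ be branches with summable sizes. On $[0,1]^d$, the function $L+\sum_kF_k$ is the limit of a ResNet with $D=d+1$ whose $k$-th branch has the depth, width and size of $F_k$.*

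*Proof.* Put $B=d\sum_ks(F_k)$. Start from the state $(x,B)$ and use the branches $(x,y)\mapsto(0,F_k(x))$. On the cube all coordinates stay nonnegative, so the outer ReLU has no effect. Take $L(x)+y-B$ as the output. ∎

## 3 Rigidity of the Limits

For a branch $F$ put $P(F):=|\mathbf W_q|\cdots|\mathbf W_1|$. In this section we consider a summable ResNet for which
$$\sum_{k=1}^\infty\|P(F_k)\|<\infty. \tag{3.1}$$
These are $D\times D$ matrices, so the choice of norm in (3.1) is immaterial. Section 4 determines when (3.1) follows from (2.2).

The outer ReLU needs care, because it can change a slope by a fixed amount however small the branch is. We deal with it through Lindley's formula for the recursion of a queue [8]. We also use the decomposition of ReLU networks into convex parts, as in [17].

Call a function *DC* if it is a difference of Lipschitz convex functions. A DC function $g$ has one-sided directional derivatives
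$$g'(x;e)=\lim_{h\downarrow0}\frac{g(x+he)-g(x)}{h}.$$
Call a function *polyhedral* if it is a maximum of finitely many affine functions. Lipschitz constants and unit vectors refer to the Euclidean norm.

**Lemma 3.1.** *Let $u$ be a coordinate of $\lim_n x^{(n)}$. There are polyhedral functions $G_k,H_k$, $k\ge0$, whose Lipschitz constants and values at the origin are absolutely summable, such that*
$$u=\max_{0\le N\le\infty}T_N,\qquad T_N:=\sum_{k\ge N}(G_k-H_k),\quad T_\infty:=0. \tag{3.2}$$
*The function $u$ is DC. For every $x$ and every unit vector $e$ there is $N\le\infty$ with*
$$u(x)=T_N(x),\qquad u'(x;e)=T_N'(x;e). \tag{3.3}$$

*Proof.* For a difference $g$ of polyhedral functions, let $[g]$ be the infimum of $\max(\operatorname{Lip}G,\operatorname{Lip}H)$ over all polyhedral decompositions $g=G-H$. This is a seminorm that vanishes on constants. Since $\sigma(G-H)=\max(G,H)-H$, we have $[\sigma(g)]\le[g]$. Applying the seminorm coordinatewise gives the entrywise inequalities
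$$[F_k(x^{(k-1)})]\le P(F_k)[x^{(k-1)}],\qquad [x^{(k)}]\le\big(\mathbf I+P(F_k)\big)[x^{(k-1)}].$$
By (3.1), the vectors $[x^{(k)}]$ are bounded and the vectors $[F_k(x^{(k-1)})]$ are summable.

Let $u_k$, $g_0$ and $g_k$ be the chosen coordinate of $x^{(k)}$, $\mathbf W_sx+\mathbf b_s$ and $F_k(x^{(k-1)})$, respectively. Write $g_k=G_k-H_k$ with summable Lipschitz constants and $H_k(0)=0$. Then $\sum_k|G_k(0)|<\infty$ by Section 2. From $u_0=\sigma(g_0)$ and $u_k=\sigma(u_{k-1}+g_k)$, induction gives
$$u_n=\max_{0\le N\le n+1}\sum_{k=N}^ng_k=\max_{0\le N\le n+1}T_N-T_{n+1}.$$
Since $T_N\to0$ locally uniformly, (3.2) follows. With $H=\sum_kH_k$, the functions $T_N+H$ are convex and uniformly Lipschitz. Hence $u+H$ is convex and Lipschitz, and $u$ is DC.

It remains to prove (3.3). If $u(x)=u'(x;e)=0$, take $N=\infty$. Otherwise we claim that, for all small $h>0$, the maximum in (3.2) at $x+he$ is attained within a fixed finite set of indices.

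This is clear if $u(x)>0$. If $u(x)=0$, then $u'(x;e)>0$ because $u\ge0$, and $T_N(x)\le0$ for all $N$. Choose $K$ with $\tau:=\sum_{k\ge K}\operatorname{Lip}g_k<u'(x;e)$. For small $h>0$ and all $N\ge K$,
$$T_N(x+he)\le\tau h<u(x+he).$$
This proves the claim. A single index $N$ therefore attains the maximum along a sequence $h\downarrow0$, and that index satisfies (3.3). ∎

Let $\mathcal V$ be the space of DC functions on $[0,1]$. For $v\in\mathcal V$ the right derivative $v_+'$ has bounded variation, and $v''$ is a finite measure on $(0,1)$. We write $v''_c$ for the non-atomic part of this measure. The next facts are standard.

**Lemma 3.2.** *Let $v\in\mathcal V$ and let $E\subset(0,1)$ be a Borel set.*

*(a) If $v=0$ on $E$, then $|v''_c|(E)=0$.*

*(b) If $|v''_c|(E)=0$, then $v'_+(E)$ has Lebesgue measure zero.*

*Proof.* Put $w=v'_+$, and let $J$ be its countable set of discontinuities.

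(a) Apart from $J$ and the countably many isolated points of $E$, the set $E$ lies in $Z=\{t\notin J:w(t)=0\}$. For $y\ne0$ the indicator of $\{w>y\}$ is constant near each point of $Z$. The coarea formula [1, Theorem 3.40] gives
$$|v''|(Z)=\int_{\mathbb R}|D\mathbf 1_{\{w>y\}}|(Z)\,dy=0 .$$

(b) Cover $E\setminus J$ by an open set of $|v''|$-measure less than $\varepsilon$. The oscillations of $w$ on its component intervals add up to less than $\varepsilon$. Hence $w(E\setminus J)$ has outer measure at most $\varepsilon$, while $w(J)$ is countable. ∎

For a smooth function, the second derivative along a curve has one term from the Hessian and one from the acceleration of the curve. For our limits, only the latter contributes to the non-atomic part.

**Theorem 3.3.** *Let $f$ be the limit of a summable ResNet satisfying (3.1). Let $\gamma(t)=x_0+tx_1+\psi(t)e$, where $x_0,x_1\in\mathbb R^d$, $e$ is a unit vector and $\psi\in\mathcal V$. Then $f\circ\gamma\in\mathcal V$ and*
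$$(f\circ\gamma)''_c=f'(\gamma;e)\,\psi''_c . \tag{3.4}$$

*Proof.* Write $\psi=\psi_1-\psi_2$ with $\psi_1,\psi_2$ convex and Lipschitz. A convex function $G$ with Lipschitz constant $L$ is a supremum of $L$-Lipschitz affine functions. Hence $G\circ\gamma+L(\psi_1+\psi_2)$ is convex. Its Lipschitz constant is at most $L$ times a constant depending on $\gamma$. It follows that
$$G\circ\gamma\in\mathcal V,\qquad |(G\circ\gamma)''|\big((0,1)\big)\le C_\gamma\operatorname{Lip}G. \tag{3.5}$$

Call a DC function *good* if it satisfies (3.4) in place of $f$. Affine functions are good, and so are linear combinations of good functions.

Suppose that $g$ is DC and that $(h_N)$ is a countable family of good functions. Suppose also that at every $x$ some $N$ satisfies $g(x)=h_N(x)$ and $g'(x;e)=h_N'(x;e)$. Then $g$ is good. Indeed, let $E_N$ be the Borel set of $t$ for which both equalities hold at $\gamma(t)$. By Lemma 3.2(a), as measures restricted to $E_N$,
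$$(g\circ\gamma)''_c=(h_N\circ\gamma)''_c=g'(\gamma;e)\,\psi''_c ,$$
and the sets $E_N$ cover $(0,1)$.

In particular, polyhedral functions are good. Each $T_N$ in (3.2) is good as well. Indeed, by (3.5) and the summability of the Lipschitz constants, both sides of (3.4) can be summed term by term in total variation. By (3.3) and the preceding paragraph, every coordinate of the limit state is good. Therefore $f$ is good. ∎

We can now prove the main result of this section.

**Theorem 3.4.** *Let $f$ be the limit of a summable ResNet satisfying (3.1).*

*(i) For all $x_0,x_1\in\mathbb R^d$ there is a representation*
$$f(x_0+tx_1)=\alpha+\beta t+\sum_{j=1}^\infty\alpha_j\sigma(t-t_j),\qquad 0\le t\le1, \tag{3.6}$$
*with $t_j\in(0,1)$ and $\sum_j|\alpha_j|<\infty$.*

*(ii) If $f$ is differentiable on a connected open set, then it is affine there.*

*(iii) Let $d\ge2$, and let $\phi$ be differentiable on a connected open set $U\subset\mathbb R^{d-1}$. If $f(x)=0$ and $f'(x;e_d)\ne0$ at every point $x$ of the graph of $\phi$, then $\phi$ is affine.*

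*Proof.* (i) With $\psi=0$, Theorem 3.3 says that the second derivative is a finite, purely atomic measure. Integrate it twice.

(ii) Along a segment in the open set, differentiability excludes atoms. So $f$ is affine on every such segment. It is then locally affine, and hence affine.

(iii) It suffices to show that $\phi$ is affine on each segment in $U$. Parametrize the segment by $t\in[0,1]$, and write $\phi(t)$ and $f(t,z)$ for the restrictions. We first cover the graph by countably many DC graphs, using a device of Zajíček [16].

Write $f=G-H$ with $G,H$ convex and Lipschitz. Put $K=\max(G,H)$ and fix $R>\max|\phi|$. The functions
$$m_r(t):=\min_{|z|\le R}\big(K(t,z)-rz\big)$$
are convex and Lipschitz. At $z=\phi(t)$ we have $G=H=K$. The right $z$-derivatives of $G$ and $H$ at this point are two different subgradients of $K(t,\cdot)$. For rationals $r<r'$ between them, both $m_r(t)$ and $m_{r'}(t)$ are attained at $\phi(t)$. Thus
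$$\phi(t)=\frac{m_r(t)-m_{r'}(t)}{r'-r}.$$
So $(0,1)$ is covered by countably many sets $E=\{\phi=\psi\}$ with $\psi\in\mathcal V$.

On such a set $f(t,\psi(t))=0$. Lemma 3.2(a), formula (3.4) and the hypothesis $f'(\cdot\,;e_d)\ne0$ give $|\psi''_c|(E)=0$. By Lemma 3.2(b), $\psi'_+(E)$ is a null set. Moreover $\phi'=\psi'_+$ on $E$, except possibly at the countably many points of $E$ that are isolated from the right.

Hence the range of $\phi'$ on $(0,1)$ is a null set. By Darboux's theorem this range is an interval, so $\phi'$ is constant. ∎

Part (iii) applies to classification with a margin. Suppose that $f$ vanishes on a connected $C^1$ hypersurface $S$, and that $|f(x)|\ge\delta\operatorname{dist}(x,S)$ near $S$ for some $\delta>0$. After a rotation of the input, which changes only $\mathbf W_s$, the hypothesis of (iii) holds locally. So $S$ lies in a hyperplane.

## 4 Smooth Limits under General Norms

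We first compare (2.2) with (3.1). For $1\le p\le\infty$ put
$$\theta:=\min(1/p,\,1-1/p).$$

**Lemma 4.1.** *Let $F:\mathbb R^D\to\mathbb R^D$ be a branch of depth at most $q$ and width at most $c$, where $q\ge2$ and $c\ge1$. Then*
$$\|P(F)\|\le D^2c^{\,q-2}s(F).$$
*For the $\ell^p$ norm, $c^{\,q-2}$ can be replaced by $c^{(q-2)\theta}$. For a norm equivalent to the $\ell^1$ or $\ell^\infty$ norm on the finitely supported sequences, it can be replaced by a constant independent of $c$.*

*Proof.* For $\mathbf W\in\mathbb R^{n\times m}$,
$$\big\||\mathbf W|z\big\|\le\sum_j|z_j|\,\|\mathbf We_j\|\le\|z\|_1\|\mathbf W\|.$$
The same argument applies to the transpose and the dual norm. Hence
$$\big\||\mathbf W|\big\|\le\min(m,n)\|\mathbf W\|,\qquad \big\||\mathbf W|\big\|_p\le\min(m^{1-1/p},n^{1/p})\|\mathbf W\|_p .$$
The first and last matrices of $F$ each lose a factor of at most $D$. Each of the at most $q-2$ others loses at most $c$, or $c^\theta$ for the $\ell^p$ norm. The last assertion follows because $\theta=0$ for $p=1,\infty$. ∎

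For every other norm, we show that many kinks can be produced at a small cost per kink. The mechanism is a Hadamard matrix $\mathbf H_n$, that is, an $n\times n$ matrix with entries $\pm1$ and $\|\mathbf H_n\|_2=\sqrt n$. One exists whenever $n$ is a power of two. If $z$ has only one nonzero entry, then every entry of $|\mathbf H_nz|$ equals its modulus. Hadamard matrices are the classical examples with $\||\mathbf W|\|$ much larger than $\|\mathbf W\|$, and the exceptional role of $\ell^1$ and $\ell^\infty$ is familiar from the theory of regular operators [2].

For $0\le l<r\le1$ and $0<\kappa<1$, the *tent* on $(l,r)$ with apex $t_*=(1-\kappa)l+\kappa r$ is
$$(1-\kappa)\sigma(t-l)-\sigma(t-t_*)+\kappa\sigma(t-r).$$
It is nonnegative, vanishes outside $(l,r)$, and has slope jump $-1$ at $t_*$. It is a sum of three branches of depth two with total size at most $4$.

**Lemma 4.2.** *Suppose that the norm is equivalent to neither the $\ell^1$ nor the $\ell^\infty$ norm. For every $\eta>0$ there is $M$ with the following property. If $N\ge M$, if $\Delta_1,\dots,\Delta_N$ are tents on disjoint intervals, and if $0\le\alpha_j\le1$, then $\sum_j\alpha_j\Delta_j$ is a finite sum of branches of depth three with total size at most $\eta N$.*

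*Proof.* Taking suprema over vectors with at most $n$ nonzero entries, define
$$\mu(n)=\sup_{\|z\|\le1}\|z\|_1,\qquad \lambda(n)=\sup_{\|z\|_*\le1}\|z\|_1,\qquad \rho(n)=\sup_{\|z\|\le1}\|z\|_2^2 .$$
By duality $\lambda(n)=\sup_{\#A\le n}\|\mathbf 1_A\|$, so $\lambda(n)\mu(n)\ge n$. The hypothesis says that $\mu(n)\to\infty$ and $\lambda(n)\to\infty$. From $\|z\|_2^2\le\|z\|_1\|z\|_\infty$ we get $\rho(n)\le\mu(n)$. The same inequality for the dual norm gives, by duality,
$$\|z\|\le\sqrt{\lambda(n)}\,\|z\|_2\quad\text{if $z$ has at most $n$ nonzero entries}. \tag{4.1}$$

We claim that
$$\delta(n):=\frac{n}{\lambda(n)\mu(n)}\cdot\frac{\rho(n)}{\mu(n)}$$
has lower limit zero along the powers of two. Both factors are at most one, so we may assume that the first is bounded below. Then $\lambda(m)\mu(m)\le Cm$ for all powers of two $m$. If $\|z\|\le1$, the $m$-th largest modulus of an entry of $z$ is at most $\mu(m)/m\le C/\lambda(m)$. Therefore
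$$\rho(n)\le m+C\mu(n)/\lambda(m).$$
Divide by $\mu(n)$, let $n\to\infty$, and then let $m\to\infty$. The second factor tends to zero, which proves the claim.

Fix a power of two $n$ with $\mu(n)\ge8$ and $\delta(n)$ small. Choose nonnegative vectors $u,v$, each with at most $n$ nonzero entries, such that
$$\|u\|\le1,\quad\|u\|_1\ge\mu(n)/2,\qquad \|v\|_*\le1,\quad\|v\|_1\ge\lambda(n)/2 .$$
Arrange the nonzero entries of $u$ in decreasing order. Group them into $M$ consecutive triples, discarding at most two entries at the end. Let $\beta_j$ be the smallest entry of the $j$-th triple. Since all entries are at most one,
$$\sum_{j=1}^M\beta_j\ge\frac{\|u\|_1-2}{3}\ge\frac{\mu(n)}{12}.$$

First take $N=M$. In the first hidden layer, let the three neurons indexed by the $j$-th triple compute $\beta_j\sigma(t-\tau)$ for the three knots $\tau$ of $\Delta_j$. All other neurons are zero. Monotonicity gives $\|\mathbf W_1\|\le1$ and $\|\mathbf b_1\|\le1$.

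The matrix $\mathbf W_2$ acts in three steps. It combines the $j$-th triple into $\alpha_j\beta_j\Delta_j(t)$, a map of Euclidean norm at most $\sqrt2$. It pads the result with zeros and applies $\mathbf H_n$. It then places the outcome on a set of $n$ indices containing the support of $v$. By the definition of $\rho$ and (4.1),
$$\|\mathbf W_2\|\le\sqrt{2n\rho(n)\lambda(n)} .$$
At most one tent is nonzero at any $t$. So, with $y=\sigma(\mathbf W_1t+\mathbf b_1)$,
$$v\cdot\sigma(\mathbf W_2y)+v\cdot\sigma(-\mathbf W_2y)=\|v\|_1\sum_j\beta_j\alpha_j\Delta_j(t).$$
These two branches have total size at most $4\|\mathbf W_2\|$.

Add these identities over the $M$ cyclic assignments of the functions $\alpha_j\Delta_j$ to the triples. Then divide by $\|v\|_1\sum_j\beta_j\ge\lambda(n)\mu(n)/24$. This represents $\sum_j\alpha_j\Delta_j$ with total size at most $96M\sqrt{2\delta(n)}$.

For $N\ge M$, split the tents into at most $2N/M$ groups of $M$, padding the last group with zero terms. It remains to choose $n$ with $192\sqrt{2\delta(n)}\le\eta$. ∎

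The gain in Lemma 4.2 may appear very slowly. We therefore pass directly from a coarse interpolant to a much finer one.

**Lemma 4.3.** *Under the hypothesis of Lemma 4.2, every $g\in\mathcal V$ is an affine function plus a series of branches of depth at most three with total size at most $10\,|g''|((0,1))$.*

*Proof.* Each atom of $g''$ is produced by a branch $\alpha\sigma(t-\tau)$ of size at most $2|\alpha|$. Split the non-atomic part into its positive and negative parts and rescale. We may then assume that $g$ is convex and $C^1$, with $g'(1)-g'(0)=1$.

For dyadic $r\in[0,1]$ choose $t_r$ with $g'(t_r)=g'(0)+r$, taking $t_0=0$ and $t_1=1$. For a power of two $N$, let $g_N$ be the piecewise linear interpolant of $g$ at the points $t_{j/N}$. Then $\|g-g_N\|_\infty\le1/N$, and the slope jumps of $g_N$ lie in $[0,2/N]$.

Let $N'>N$ be another power of two. On each of the $N$ intervals of $g_N$, the function $g_N-g_{N'}$ is a combination of $N'/N-1$ tents on that interval, one for each new node. Its coefficients lie in $[0,2/N']$. Group the tents by the rank of the apex within its interval, so that each group consists of $N$ tents on disjoint intervals. If $N\ge M(\eta)$, Lemma 4.2 represents $g_N-g_{N'}$ with total size at most
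$$\frac{N'}N\cdot\frac2{N'}\cdot\eta N=2\eta .$$
For $N=1$ the bound $4$ per tent gives total size at most $8$.

Choose powers of two $1=N_0<N_1<\cdots$ with $N_k\ge M(2^{-k})$ for $k\ge1$. Then $g=g_1+\sum_{k\ge0}(g_{N_{k+1}}-g_{N_k})$ is the required representation. ∎

To pass to several variables, extend $f\in C^\infty([0,1]^d)$ to a smooth function of period two in each variable. Its Fourier series, ordered by the length of the frequency, has the form
$$f(x)=\sum_{r=1}^\infty\operatorname{Re}\big(z_re^{i\omega_rL_r(x)}\big),\qquad |z_r|(1+\omega_r^2)=O(r^{-A})\ \text{ for every }A. \tag{4.2}$$
Here each $L_r$ is an affine map from $[0,1]^d$ into $[0,1]$. Substituting $t=L_r(x)$ in a branch at most doubles its size.

The preceding lemmas give a complete dichotomy.

**Theorem 4.4.** *Fix a monotone norm and positive integers $d$, $q$ and $c_1,c_2,\dots$. Let $\mathcal L$ be the set of limits on $[0,1]^d$ of summable ResNets, of any state dimension, whose $k$-th branch has depth at most $q$ and width at most $c_k$. Consider the conditions:*

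*(a) $q\le2$;*

*(b) $\sup_kc_k<\infty$;*

*(c) the norm is equivalent to the $\ell^1$ or the $\ell^\infty$ norm.*

*If one of them holds, then Theorem 3.4 applies to every member of $\mathcal L$. In particular, every differentiable member is affine. If moreover $d=1$ and $q\ge2$, then $\mathcal L$ consists exactly of the functions of the form (3.6).*

*If none of them holds, then $C^\infty([0,1]^d)\subset\mathcal L$. For $d=1$ we also have $\mathcal V\subset\mathcal L$.*

*Proof.* Under (a), (b) or (c), Lemma 4.1 shows that (2.2) implies (3.1). Conversely, Lemma 2.3 realizes every function of the form (3.6) with branches of depth two and width one.

Suppose that all three conditions fail. Apply Lemma 4.3 to a given member of $\mathcal V$, or to each term of (4.2). In the second case the total sizes are summable over $r$. So are the uniform norms of the affine parts, since a branch is bounded on $[0,1]$ by its size.

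The target is thus an affine function plus a series of branches of depth at most three with summable sizes. Since $(c_k)$ is unbounded, we can place these branches at increasing positions $k$ where $c_k$ is large enough. Fill the other positions with zero branches and apply Lemma 2.3. ∎

## 5 The Critical Growth of the Widths

We now use the $\ell^p$ norm and prescribe the decay of the sizes. Constants $C$ may depend on $p$, $q$ and the exponents $a,b$ below. The matrix $\mathbf H_c$ has norm $c$ for $p=1,\infty$ and norm $\sqrt c$ for $p=2$. The Riesz–Thorin theorem therefore gives
$$\|\mathbf H_c\|_p\le c^{1-\theta}. \tag{5.1}$$
To match Lemma 4.1 we must gain the factor $c^\theta$ in each of the $q-2$ inner matrices. We do so by interleaving Hadamard matrices with compositions of sawtooth type, in the spirit of [11, 15]. Put $\Lambda(t):=\sigma(1-|2t-1|)$.

**Lemma 5.1.** *Let $\ell=q-2\ge1$, let $c$ be a power of two, and put $M=c^\ell$. Let $z,\zeta\in\mathbb C$ with $|z|\le1$ and $|\zeta|=1$. On $\mathbb R$, the function*
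$$t\mapsto\operatorname{Re}\sum_{j=0}^{M-1}z\zeta^j\Lambda(Mt-j) \tag{5.2}$$
*is a sum of $20^\ell$ branches, each of depth at most $q$, width at most $8c$ and size at most $CM^{2-\theta}$.*

*Proof.* The case $c=1$ is immediate, so let $c\ge2$. Write $j=\sum_{m=1}^\ell j_mc^{\ell-m}$ in base $c$. Then $z\zeta^j$ is a product of $\ell$ functions of single digits, each of modulus at most one. Split each factor into the positive and negative parts of its real and imaginary parts. Then split it by the residue of the digit modulo five. It suffices to realize by one branch the function
$$\sum_{j=0}^{M-1}\alpha_1(j_1)\cdots\alpha_\ell(j_\ell)\Lambda(Mt-j), \tag{5.3}$$
where $0\le\alpha_m\le1$ and each $\alpha_m$ is supported in one residue class modulo five.

*Step 1: a factorization of (5.3).* Let $\Gamma:\mathbb R\to\mathbb R^2$ be continuous and piecewise linear, with knots $-2,-1,2,3$. Let it vanish outside $(-2,3)$ and equal $(y,1)$ for $-1\le y\le2$. On the two remaining intervals it is a nonnegative multiple of $(-1,1)$ or $(2,1)$.

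Each compactly supported continuous piecewise linear function $\Phi$ can be written as $\Phi(y)=\sum_\nu\kappa_\nu|y-y_\nu|$, where $\kappa_\nu$ is half the slope jump at $y_\nu$. For $\Phi\in\{\Gamma,\Lambda\}$ and $0\le j<c$, define on $\mathbb R^2$
$$\Phi_j(w):=\sum_\nu\kappa_\nu\,|cw_1-(j+y_\nu)w_2| .$$
This map is even and positively homogeneous, and $\Phi_j(y,1)=\Phi(cy-j)$. It is a bias-free network with one hidden layer of at most eight neurons. Its two matrices have norms at most $Cc$ and $C$. Put
$$S_m:=\sum_{j=0}^{c-1}\alpha_m(j)\Gamma_j\quad(m<\ell),\qquad S_\ell:=\sum_{j=0}^{c-1}\alpha_\ell(j)\Lambda_j .$$
At a point $w=h(y,1)$ with $h\ge0$, at most one term of $S_m(w)$ is nonzero, by the condition on residues. For $m<\ell$ the value $S_m(w)$ is again a point of this form.

Let $R_m=S_\ell\circ\cdots\circ S_m$ and $r_m(y)=R_m(y,1)$, and put $r_{\ell+1}=\Lambda$. We claim that $r_m$ vanishes outside $[0,1]$ and that
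$$r_m(y)=\sum_{j=0}^{c-1}\alpha_m(j)\,r_{m+1}(cy-j). \tag{5.4}$$
For $m=\ell$ this follows from the definition. If the claim holds for $m+1$, then $r_{m+1}(-1)=r_{m+1}(2)=0$. Homogeneity then gives $R_{m+1}(\Gamma(y))=r_{m+1}(y)$ for every real $y$. Since $S_m(y,1)$ has at most one nonzero term, (5.4) follows, and with it the statement about the support. Consequently $r_1$ is the function (5.3).

*Step 2: the network.* Use $c$ slots, indexed by $0\le j<c$, and begin by copying $(t,1)$ into each. The linear part and the bias of this map both have norm $c^{1/p}$.

At the start of stage $m$, every slot holds $w$ or $-w$, where $w=S_{m-1}\circ\cdots\circ S_1(t,1)$. In slot $j$ apply the $j$-th term of $S_m$. This takes one hidden layer of width at most $8c$, with block diagonal matrices of norms at most $Cc$ and $C$. The signs disappear because the terms are even. One slot now holds $S_m(w)$ and all the others hold zero. Apply $\mathbf H_c$ across the slots, so that each holds $S_m(w)$ or $-S_m(w)$.

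After stage $\ell$ every slot holds $\pm r_1(t)$. Since $r_1\ge0$, we recover it by taking moduli and averaging. This takes one more hidden layer and contributes a factor of at most $Cc^{-1/p}$.

Merging consecutive affine maps gives a branch with $\ell+1=q-1$ hidden layers. By (5.1), the product of its matrix norms is at most
$$c^{1/p}\,(Cc^{2-\theta})^\ell\,Cc^{-1/p}\le C'M^{2-\theta}.$$
Only the first layer has a bias, and its contribution to (2.1) obeys the same bound. ∎

This leads to the main theorem of the section.

**Theorem 5.2.** *Let $1\le p\le\infty$, $q\ge2$, $a>1$ and $b\ge0$. Consider the ResNets whose $k$-th branch has depth at most $q$, width $O(k^b)$ and $\ell^p$ size $O(k^{-a})$.*

*(i) If $a>1+(q-2)b\theta$, then Theorem 3.4 applies to all their limits. In particular, every differentiable limit is affine.*

*(ii) If $a\le1+(q-2)b\theta$, then every $f\in C^\infty([0,1]^d)$ is the limit of such a ResNet with $D=d+1$.*

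*Proof.* (i) Lemma 4.1 gives $\|P(F_k)\|=O(k^{(q-2)b\theta-a})$, which is summable.

(ii) Since $a>1$, the numbers $\ell=q-2$, $b$ and $\theta$ are all positive. It suffices to treat $a=1+\ell b\theta$.

First let $g(t)=\operatorname{Re}(ze^{i\omega t})$. Interpolation on successive dyadic grids gives its uniformly convergent Faber–Schauder expansion on $[0,1]$:
$$g(t)=(1-t)g(0)+tg(1)+\sum_{N=1,2,4,\dots}\Big(1-\cos\frac{\omega}{2N}\Big)\operatorname{Re}\sum_{j=0}^{N-1}ze^{i\omega(j+1/2)/N}\Lambda(Nt-j).$$
At level $N$, let $c$ be the largest power of two not exceeding $N^{b/(1+b\ell)}$. Put $M=c^\ell$ and $n=N/M$. Then $n$ is an integer, and
$$n\asymp N^{1/(1+b\ell)},\qquad c\le n^b,\qquad M\asymp n^{b\ell}.$$

Cut the inner sum into $n$ runs of $M$ consecutive terms, indexed by $0\le h<n$. The contribution of run $h$ is a function of the form (5.2), evaluated at $nt-h$ and multiplied by a scalar of modulus at most $|z|\omega^2N^{-2}$. The substitution multiplies sizes by at most $2n$. By Lemma 5.1, level $N$ is a sum of $20^\ell n$ branches of width at most $8n^b$, each of size at most
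$$C|z|\omega^2N^{-2}\,n\,M^{2-\theta}=C|z|\omega^2n^{-1}M^{-\theta}\le C'|z|\omega^2n^{-a}.$$

List the branches level by level. The numbers $n$ are comparable to a geometric sequence, so the branches of level $N$ occupy positions $k\asymp n$. Thus $g$ is its linear interpolant plus a series whose $k$-th branch has width at most $Ck^b$ and size at most $C|z|\omega^2k^{-a}$. The constants do not depend on $z$ or $\omega$.

Now apply this to each term of (4.2). The linear interpolants add up to an affine function. We obtain branches $F_{r,k}$ of width at most $Ck^b$ and size at most $C_f(r^2k)^{-a}$.

List the pairs $(r,k)$ in nondecreasing order of $r^2k$. Since $\sum_r r^{-2}<2$, the position $K$ of $(r,k)$ satisfies $k\le K\le2r^2k$. The $K$-th branch therefore has width $O(K^b)$ and size $O(K^{-a})$. The series converges absolutely, so the reordering preserves its sum. Lemma 2.3 completes the proof. ∎

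For three-layer blocks measured in the spectral norm, the critical line is $a=1+b/2$.

## 6 Limits of Convolutional Residual Networks

We return to the networks of [5, Section 6]. They act on images of a fixed size by zero-padded multi-channel convolutions. They end with global average pooling and an affine map.

For a filter mask $\mathbf w$, let $\mathbf T(\mathbf w)$ be the matrix of the convolution. Let $m_{ij}$ be the sum of the moduli of the filter entries from input channel $j$ to output channel $i$. Lemma 6.1 of [5] states that
$$\|\mathbf T(\mathbf w)\|_p\le\nu_p(\mathbf w):=\Big(\max_j\sum_im_{ij}\Big)^{1/p}\Big(\max_i\sum_jm_{ij}\Big)^{1-1/p}.$$
The two summability conditions of [5, Theorem 6.2] amount to (2.2) for the $\ell^p$ norm, with each $\|\mathbf T(\mathbf w)\|_p$ replaced by $\nu_p(\mathbf w)$.

**Theorem 6.1.** *Suppose that a convolutional ResNet satisfies these two conditions. Then Theorem 3.4 applies to every linear combination of the coordinates of its limit. This remains true without any bound on the numbers of channels inside the blocks.*

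*Proof.* Each entry of $\mathbf T(\mathbf w)$ is a filter entry or zero, so $|\mathbf T(\mathbf w)|=\mathbf T(|\mathbf w|)$. Also $\nu_p(|\mathbf w|)=\nu_p(\mathbf w)$. Hence $\|P(F_k)\|_p\le\prod_m\nu_p(\mathbf w_m^{(k)})$, and (3.1) holds. The pooling is linear and can be absorbed into the output map. ∎

In particular, consider the boundary between two classes of the limiting classifier. Any connected $C^1$ piece of it is flat if the difference of the two scores grows at least linearly away from it. The same conclusions hold for the networks of [13], whose branches have depth one.

## 7 Examples

**The square.** On $[0,1]$,
$$t^2=t-\sum_{N=1,2,4,\dots}\frac1{4N^2}\sum_{j=0}^{N-1}\Lambda(Nt-j).$$
With one term per block we obtain a convergent ResNet with branches of width three and size $O(1/k)$. This just misses (2.2). Yarotsky's network [15] sums the same series at a geometric rate with bounded width, but its hidden state is folded by a fixed map at every step. Theorem 4.4 shows that no construction of bounded width and block depth can have summable blocks.

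In contrast, level $N$ equals
$$\frac1{4N^3}\,\mathbf 1\cdot\Big|\mathbf H_N\big(\Lambda(Nt-j)\big)_{0\le j<N}\Big| .$$
This is a single branch of depth three and width $3N$, with size $O(N^{-1/2})$ in the spectral norm. So $t^2$ is the limit of an explicit ResNet satisfying the general condition of [5].

**The hypotheses of Theorem 3.4.** Let $(t_j)$ enumerate the rationals in $(0,1)$ and put $\phi(t)=\sum_j2^{-j}\sigma(t-t_j)$. This function is strictly convex on $[0,1]$, and it is a limit with branches of width one. Thus a limit need not be affine on any open set. The limit $x_2-\phi(x_1)$ shows that differentiability cannot be dropped from part (iii).

The condition $f'(x;e_d)\ne0$ cannot be dropped either. Take a disc inside $[0,1]^2$ and a dense sequence of its tangent lines. Let $L_j$ be the signed distance to the $j$-th line, negative at the centre. The limit $\sum_j2^{-j}\sigma(L_j)$ vanishes exactly on the closed disc, and hence on a circle.
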